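# On the Price of Static Load Shedding in Complex Event Processing with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A Complex Event Processing (CEP) system that runs short of memory must shed events. The framework of He, Barman and Naughton does so statically, with one sampling ratio per event type. We ask how much utility this loses against the best online admission policy. We assume independent Poisson arrivals, a common window, and unit-size events that stay in memory until they expire.

Let $M$ be the memory size, $d\ge2$ a fixed bound on query length, and $\lambda=\Omega(1)$ a lower bound on the expected number of arrivals per type per window. As $M\to\infty$, the worst-case loss factor is $\Theta(\varphi^{d-1})$, where $\varphi>1$ solves $\lambda(\varphi\ln\varphi-\varphi+1)=\ln M$. For $\lambda=o(\log M)$ the factor is $(1+o(1))(d-1)!\,\varphi^{d-1}$. For $\lambda=\omega(\log M)$ it is asymptotically between $d!$ and $e\cdot d!$. Periodic sampling schedules, fixed in advance, are asymptotically optimal on all workloads if and only if $\lambda=\omega(\log M)$. For $\lambda\ge M$ and large $M$, we give an approximation scheme for the best policy, and we place the factor for $d=2$ between $2.4344$ and $2.4368$.

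## 1 Introduction

A CEP system watches a stream for ordered patterns of events that occur within a time window. When the events of one window do not fit in memory, some must be dropped. He, Barman and Naughton [7] cast this as an optimization problem. Given arrival rates and query weights, their fractional memory-bound problem (FMLS) chooses a sampling ratio for each event type so as to maximize expected utility.

Their approximation guarantees are relative to the best choice of ratios. A shedder, however, need not use fixed ratios. It can vary them with the clock, or react to what is in memory. On adversarial streams, [7] shows that no online shedder has a bounded competitive ratio. This leaves a basic question for the stationary streams that FMLS is meant to model: *how far is the optimum of FMLS from the best online shedder?*

One might expect a stationary, memoryless stream to offer nothing to react to. Consider, however, a hospital in which each ward emits occasional alarms and a flood of sensor readings. Each ward has the query `SEQ(Alarm, Reading)`. All alarms fit in memory, but few readings do. Even if the wards are statistically identical, one of them will by chance have raised unusually many recent alarms. Its readings complete more matches, and a shedder that notices this does better than any fixed ratios.

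We compare the three classes of shedders in Table 1.

| Class | Admission depends on | Best utility rate |
|---|---|---|
| Static (FMLS) | event type | STAT |
| Scheduled | event type and time | SCH |
| State-aware | the whole past | OPT |

*Table 1: Classes of shedders*

We work with Poisson arrivals, a common window, unit-size events and no early eviction. For queries of fixed maximum length $d$ and large memory $M$, we determine the worst-case order of OPT/STAT at all arrival rates bounded away from zero. The upper bounds do not depend on the weights or on the number of types and queries.

Two effects account for the gap. The first is *order*. Admitting types in the order in which the queries need them can gain a factor of $d!$. The second is *fluctuation*, as in the hospital. It can gain a balls-into-bins factor at every position of a query except the last. The second effect disappears when every type has many more than $\log M$ arrivals per window. In that case we show that any policy can be replaced, at negligible loss, by a schedule fixed in advance.

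Section 2 gives background. Section 3 defines the problem and summarizes the results, and Section 4 discusses related work. Section 5 proves bounds for general rates, and Section 6 sharpens them for sparse and dense streams. Section 7 adds a CPU budget, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Background: Complex Event Processing

### 2.1 The data model

Let $\Sigma$ be a finite set of event types. We take the window length as the unit of time.

**Definition 1.** The **event stream** consists of independent Poisson processes on $(0,\infty)$, one of rate $\lambda_j>0$ for each $j\in\Sigma$. We write $\Lambda=(\lambda_j)_{j\in\Sigma}$.

For a nonnegative vector $x$ indexed by $\Sigma$, let $|x|=\sum_j x_j$. Inequalities and maxima of vectors are coordinatewise.

We use two standard facts about Poisson processes.

* *The Mecke formula* [11]. If $\Pi$ is a Poisson process with intensity measure $\nu$ and $g\ge0$, then the expected sum of $g(p_1,\dots,p_k,\Pi)$ over tuples of distinct points of $\Pi$ equals $\int \mathbb E\, g(p_1,\dots,p_k,\Pi\cup\{p_1,\dots,p_k\})\,d\nu^k$.
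* *The Chernoff bound.* If $Y$ is Poisson with mean $\mu$ and $u\ge1$, then $\Pr[Y\ge u\mu]\le e^{-\mu h(u)}$, where
$$h(u)=u\ln u-u+1 .$$

Both $h(u)$ and $h(u)/u$ are increasing for $u\ge 1$.

### 2.2 The query model

We use the skip-till-any-match semantics, as in [7].

**Definition 2.** A **query** $Q=\mathrm{SEQ}(q_1,\dots,q_k)$ is a sequence of types, possibly with repetitions, together with a weight $w_Q>0$. Its length is $|Q|=k$. A **match** is a tuple of events of types $q_1,\dots,q_k$ at times $t_1<\dots<t_k\le t_1+1$, and it has weight $w_Q$. A **workload** consists of $\Sigma$, $\Lambda$ and a finite nonempty set of queries.

Write $x^Q=\prod_i x_{q_i}$. By the Mecke formula, a Poisson stream with rate vector $x$ produces match weight at rate
$$F(x)=\sum_Q \frac{w_Q\,x^Q}{(|Q|-1)!}.$$
Throughout, all queries have length at most $d$. Hence
$$\sum_Q w_Q\,x^Q\le (d-1)!\,F(x). \tag{1}$$

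## 3 Static and dynamic load shedding

### 3.1 The memory constraint

Each event is admitted or dropped on arrival. An admitted event occupies one of $M$ slots until its window ends. Utility is the total weight of matches among admitted events.

This is the accounting of FMLS, which charges a kept event the same amount wherever it occurs in a query. We apply it to every shedder. Without it the comparison is uninformative. For $\mathrm{SEQ}(A,B)$, a shedder allowed to probe with each $B$ for free gains without bound as $\lambda_B$ grows.

### 3.2 Types of shedding mechanisms

**Definition 3.** A vector $x$ is **feasible** if $0\le x\le\Lambda$ and $|x|\le M$. We set $\mathrm{STAT}=\max\{F(x): x\text{ feasible}\}$.

This is FMLS with unit event sizes and sampling ratios $x_j/\lambda_j$. Since $F$ has nonnegative coefficients,
$$F(x)\le a^d\,\mathrm{STAT}\quad\text{whenever } a\ge1 \text{ and } x/a \text{ is feasible.} \tag{2}$$

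**Definition 4.** A **schedule** is a periodic, piecewise constant function $x(t)$ with $0\le x(t)\le\Lambda$ and $\int_t^{t+1}|x(u)|\,du\le M$ for all $t$. It keeps a type-$j$ event at time $t$ independently with probability $x_j(t)/\lambda_j$. Its **value** is its long-run expected utility per unit time, and SCH is the supremum of these values.

A **rotation** is a schedule that cuts time into slots of length $1/n$ and, in each slot, keeps a single type at rate $M$.

**Definition 5.** A **policy** admits a type-$j$ event arriving at time $t$ if $a_j(t)=1$. Here $a_j(t)\in\{0,1\}$ is predictable: it is determined by a random seed and all arrivals before $t$, including dropped ones. Every closed interval of length 1 must contain at most $M$ admitted events. If $U(H)$ is the utility earned by integer time $H$, the policy's **value** is $\limsup_H \mathbb E\,U(H)/H$. OPT is the supremum of these values.

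**Example 1.** Take the single query $\mathrm{SEQ}(A,B,C)$ with unit weight and very high rates. The best static solution gives each type $M/3$ slots, so $\mathrm{STAT}=M^3/54$. A schedule can instead take quick successive bursts of $M/3$ events of types $A$, $B$ and $C$, and then wait for them to expire. Its value is close to $M^3/27$.

Like FMLS, a schedule respects the memory budget only in expectation. Enforcing the budget costs little.

**Proposition 1.** *For fixed $d$, a schedule of value $V$ can be turned into a policy of value at least $(1-O(M^{-1/3}))V$. Hence $\mathrm{STAT}\le \mathrm{SCH}\le(1+O(M^{-1/3}))\,\mathrm{OPT}$ for large $M$.*

The proof is in Appendix A.

### 3.3 Measuring the gap

**Definition 6.** Taking suprema over all workloads with query lengths at most $d$ and all rates at least $\lambda$, let
$$\Gamma_d(M,\lambda)=\sup\frac{\mathrm{OPT}}{\mathrm{STAT}},\qquad \Delta_d(M,\lambda)=\sup\frac{\mathrm{OPT}}{\mathrm{SCH}}.$$

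Thus $\Gamma_d$ is the price of static shedding, and $\Delta_d\le\Gamma_d$ is the price of ignoring the state.

*From now on $d\ge2$ is fixed, $M\to\infty$, and $\lambda=\lambda(M)$ is bounded below by a positive constant. All $o(1)$ terms are uniform over workloads and policies.*

Let $\varphi=\varphi(M,\lambda)>1$ be the solution of
$$\lambda\,h(\varphi)=\ln M .$$
Informally, the largest of $M$ Poisson variables of mean $\lambda$ is about $\varphi\lambda$. We have $\varphi\lambda\to\infty$, because bounded $\varphi\lambda$ would make $\lambda$, $\varphi$ and hence $\ln M$ bounded. If $\lambda/\ln M\to\infty$, then $\varphi\to1$. If $\lambda=o(\ln M)$, then
$$\varphi\sim\frac{\ln M}{\lambda\,\ln(\lambda^{-1}\ln M)}\to\infty .$$

| Arrivals per type and window | $\Gamma_d$ | $\Delta_d$ | Theorem |
|---|---|---|---|
| any $\lambda=\Omega(1)$ | $\Theta(\varphi^{d-1})$ | at most $\Gamma_d$ | 2 |
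| $\lambda=o(\log M)$ | $(d-1)!\,\varphi^{d-1}$ | $(d-1)!\,\varphi^{d-1}$ | 3 |
| $\lambda=\omega(\log M)$ | between $d!$ and $e\cdot d!$ | $1$ | 4 |
| $\lambda\ge M$ and $d=2$ | between $2.4344$ and $2.4368$ | $1$ | 4, 6 |

*Table 2: Summary of results, up to factors $1+o(1)$*

## 4 Related work

The closest work is [7], from which we take the query model, the utility and the static problems. It studies the complexity of optimizing sampling ratios. It does not compare them with other online shedders on stochastic input, and we know of no earlier bounds on $\Gamma_d$ or $\Delta_d$.

Shedding for windowed joins of two streams was studied by Kang, Naughton and Viglas [8], by Das, Gehrke and Riedewald [5], and by Srivastava and Widom [17]. Tatbul and Zdonik [18] coordinate drops in time by discarding whole windows of aggregate queries. Later CEP shedders use an event's position in its window [15] or the current partial matches [16, 19]. These CEP shedders target latency bounds and are evaluated experimentally, on data whose correlations they can exploit. Our results isolate what time and state are worth when arrivals are independent.

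The ratios in Definition 6 are adaptivity gaps, in the sense of Dean, Goemans and Vondrák [6]. The function $\varphi$ is familiar from the maximum load of balls in bins [13].

Our treatment of $d=2$ borrows two ideas from combinatorics. The lower bound adapts the Fourier argument of Rédei and Rényi [14] and Leech [12] for difference bases. The upper bound averages a quadratic inequality over translates, a device also used for triangle-free subgraphs of powers of paths and cycles [4, 10]. It leads to the autocorrelation problem of Barnard and Steinerberger [1], for which we use a bound of Chen and Gu [3].

## 5 Load shedding at general arrival rates

### 5.1 A general upper bound

Fix a policy. Let $s_j(t)$ be the number of type-$j$ events admitted during $[t-1,t)$, so that $s(t)$ is predictable and $|s(t)|\le M$. Let $z_j(t)=\lambda_j a_j(t)$ be the admission intensity. The *compensation formula* [2] states that for every predictable $g\ge0$,
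$$\mathbb E\sum_{\text{type-}j\text{ admission times }t} g(t)=\mathbb E\int g(t)\,z_j(t)\,dt .$$

Let $Q^-$ be $Q$ without its last type, which we denote by $\mathrm{last}(Q)$. An event of that type admitted at time $t$ completes at most $s(t)^{Q^-}$ matches of $Q$. So the expected utility earned in an interval $I=(\ell,\ell+1]$ is at most $\mathbb E\int_I R(t)\,dt$, where
$$R(t)=\sum_Q w_Q\,s(t)^{Q^-}z_{\mathrm{last}(Q)}(t).$$

We would like to build a static solution from $s(t)$ and $z(t)$. The obstacle is that $s_j(t)$ may exceed $\lambda_j$. We measure this by
$$\Phi(t)=\max\Big\{1,\ \max_j \frac{s_j(t)}{\lambda_j}\Big\},\qquad \Phi_I=\max\Big\{\varphi,\ \sup_{t\in I}\Phi(t)\Big\}.$$

**Lemma 1.** *For each fixed $p\ge1$, $\mathbb E\,\Phi_I^p\le(1+o(1))\varphi^p$, uniformly in $I$.*

The proof is in Appendix B. The point is that a policy must spend a slot on the first event of a burst before it learns that a burst is coming. It therefore gets only $O(M)$ attempts per window, however many types there are.

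**Theorem 1.** $\Gamma_d(M,\lambda)\le(e+o(1))\,d!\,\varphi^{d-1}$.

*Proof.* Fix $t$ and put $r=r(t)=|z(t)|/M$. For $\alpha,\beta\in(0,1]$ with $\alpha+\beta r\le1$, the vector
$$x=\max\{\alpha s(t)/\Phi(t),\ \beta z(t)\}$$
is feasible. For every query, $x^Q\ge(\alpha/\Phi(t))^{d-1}\beta\,s(t)^{Q^-}z_{\mathrm{last}(Q)}(t)$. By (1),
$$R(t)\le\frac{(d-1)!\,\Phi(t)^{d-1}}{\alpha^{d-1}\beta}\,\mathrm{STAT}.$$

Let $K=d^d/(d-1)^{d-1}$. If $r\ge1/d$, take $\alpha=1-1/d$ and $\beta=1/(dr)$, which gives $1/(\alpha^{d-1}\beta)=Kr$. If $r<1/d$, take $\alpha=1-r$ and $\beta=1$. The function $(1-r)^{-(d-1)}$ is convex, with values $1$ at $r=0$ and $K/d$ at $r=1/d$, so it is at most $1+Kr$ on this range. In both cases,
$$R(t)\le(d-1)!\,\Phi(t)^{d-1}\,(1+Kr(t))\,\mathrm{STAT}.$$

The rate $r(t)$ can be very large, and it can be correlated with $\Phi(t)$. However, $\Phi(t)$ is predictable and at most $M$ events are admitted in $I$. The compensation formula gives
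$$\mathbb E\int_I\Phi(t)^{d-1}r(t)\,dt=\frac1M\,\mathbb E\sum_{\text{admission times }t\in I}\Phi(t)^{d-1}\le\mathbb E\,\Phi_I^{d-1}.$$
By Lemma 1, the expected utility in $I$ is at most $(1+o(1))(d-1)!\,(1+K)\,\varphi^{d-1}\,\mathrm{STAT}$.

It remains to check that $1+K\le ed$. We have
$$\ln\frac Kd=1-\sum_{i\ge1}\frac{d^{-i}}{i(i+1)}\le1-\frac1{2d},$$
and therefore $K\le ed\,\big(1-\frac1{2d}+\frac1{8d^2}\big)\le ed-1$. ∎

### 5.2 Two lower bounds

The first construction uses only the clock.

**Proposition 2.** *There are workloads with all rates equal to $\max\{\lambda,M\}$ for which $\mathrm{SCH}/\mathrm{STAT}\ge d!-\epsilon$, for any given $\epsilon>0$. Hence $\Gamma_d(M,\lambda)\ge(1-o(1))\,d!$.*

*Proof.* Let $\Sigma=\mathbb Z_{2n}$ with $n\ge d$. For every $a\in\Sigma$ and all $0<i_2<\dots<i_d<n$, include the query $\mathrm{SEQ}(a,a+i_2,\dots,a+i_d)$ with unit weight.

A set of $d$ types forms at most one query, since it has at most one cyclic gap longer than $n$. The sum of all squarefree monomials of degree $d$ in $x$ is at most $|x|^d/d!$. Thus $\mathrm{STAT}\le M^d/(d!\,(d-1)!)$.

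The rotation through $0,1,\dots,2n-1$ with slots of length $1/n$ has value at least $n\binom{n-1}{d-1}(M/n)^d$. This tends to $M^d/(d-1)!$ as $n\to\infty$. The bound on $\Gamma_d$ follows from Proposition 1. ∎

The second construction extends the hospital example. The policy selects the busiest type in each of $k$ successive phases. It then fills the memory with the one type that completes this combination.

**Proposition 3.** *Let $\lambda=O(\log M)$ and $1\le k\le d-1$, and put $\varphi_k=\varphi(M,\lambda/k)$. Then*
$$\Delta_d(M,\lambda)\ge(1-o(1))\,k!\,(\varphi_k/k)^k .$$

The proof, in Appendix C, uses $O(M^k)$ types and queries. Together the two constructions match the order of Theorem 1.

**Theorem 2.** *We have*
$$(1-o(1))\,(\varphi/e)^{d-1}\le\Gamma_d(M,\lambda)\le(e+o(1))\,d!\,\varphi^{d-1}.$$

*Proof.* The upper bound is Theorem 1. If $\lambda\ge\ln M$, then $\varphi\le e$ and Proposition 2 gives the lower bound. Otherwise apply Proposition 3 with $k=d-1$, using $\varphi_k\ge\varphi$ and $k!\ge(k/e)^k$. ∎

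## 6 Load shedding on sparse and dense streams

### 6.1 The sparse case

When types may have far fewer than $\log M$ arrivals per window, we can determine the leading constant.

**Theorem 3.** *If $\lambda=o(\log M)$, then $\Gamma_d(M,\lambda)$ and $\Delta_d(M,\lambda)$ are both*
$$(1+o(1))\,(d-1)!\left(\frac{\ln M}{\lambda\,\ln(\lambda^{-1}\ln M)}\right)^{d-1}.$$

The proof is in Appendix D. It saves the factor $ed$ in Theorem 1 because the memory contents, once scaled down by $\varphi$, take up a vanishing share of the budget. In this regime a clock does not improve the worst case at all.

### 6.2 The dense case

Above the threshold the situation is reversed, and a clock is all that a shedder needs.

**Theorem 4.** *$\Delta_d(M,\lambda)\to1$ if and only if $\lambda/\log M\to\infty$. In that case*
$$(1-o(1))\,d!\le\Gamma_d(M,\lambda)\le(e+o(1))\,d! .$$

The idea is to record one good run of a policy and replay it as a schedule. A literal replay can fail. The run may admit a long, carefully ordered burst in a very short time, and sampling at rates at most $\Lambda$ cannot reproduce this. Slowing the burst down may push matches out of the window or overfill the memory. We avoid both problems by replaying the $i$th admitted event, originally at time $t_i$, near time
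$$\tau_i=(1-\eta)\,t_i+\eta\,i/M .$$
This change of clock spreads out every burst. It preserves the window constraint and the memory constraint, because both hold for the clock $t_i$ and for the clock $i/M$.

A second difficulty is that a schedule reproduces times only approximately. The next lemma shows that few matches depend on exact timing.

Suppose a finite sequence of events is given clock values $0<\tau_1<\tau_2<\dots\le H$. For $b=1,\dots,nH$, let $c_b$ count by type the events whose clock value lies in the **cell** $((b-1)/n,\,b/n]$. Put $c_b=0$ for other $b$, and define
$$W(c)=\sum_{Q=\mathrm{SEQ}(q_1,\dots,q_k)}w_Q\sum_{b_1<\dots<b_k<b_1+n}\ \prod_{i=1}^k c_{b_i}(q_i).$$
By the Mecke formula, sampling at rate $nc_b$ during each cell $b$ yields expected utility at least $W(c)$.

**Lemma 2.** *Suppose that*

1. *the clock values within any match differ by less than $1$;*
2. *$c_b/\rho$ is feasible for every $b$; and*
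3. *$\frac16\sum_{b'=b-n}^{b+n}c_{b'}$ is feasible for every $b$.*

*Then the total weight of matches is at most $W(c)+d!\,18^d\rho^2nH\cdot\mathrm{STAT}$.*

Lemma 2 and Theorem 4 are proved in Appendix E.

### 6.3 An approximable special case

Suppose now that $\lambda\ge M$, so that any one type could fill the memory. For this case [7] gives an approximation scheme for STAT. By Proposition 2, even the exact static optimum can be smaller than OPT by a factor of about $d!$. The following result approximates OPT itself.

**Theorem 5.** *Fix $d$ and $\epsilon>0$, and let $M$ be sufficiently large in terms of them. Given a workload with all rates at least $M$, one can compute a rotation for which the policy of Proposition 1 has value at least $(1-\epsilon)\,\mathrm{OPT}$. The running time is $|\Sigma|^{O_d(1/\epsilon)}$ times a polynomial in the input size.*

The algorithm finds a maximum mean cycle in a de Bruijn graph. The proof is in Appendix F.

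For queries of length at most two, we can locate the price of static shedding to within $0.1\%$. Define
$$\kappa=\inf\Big\{\Big(\int f\Big)^2:\ f\in L^1(\mathbb R),\ f\ge0,\ \int f(u)f(u+t)\,du\ge1\text{ for all }t\in[0,1]\Big\}.$$
Chen and Gu [3, Corollary 5.1] prove that $\sqrt\kappa<1.5610183$, so $\kappa<2.4368$.

**Theorem 6.** *If $\lambda\ge M$, then*
$$2-2\min_{\theta>0}\frac{\sin\theta}{\theta}-o(1)\ \le\ \Gamma_2(M,\lambda)\ \le\ \kappa .$$

The constant on the left is Leech's constant $2.4344\ldots$ [12]. The proof is in Appendix G. Only the numerical bound on $\kappa$ depends on [3].

## 7 Dual-bound load shedding

Suppose that reporting a match of $Q$ also costs $\gamma_Q>0$ units of CPU. A policy now chooses which matches to report, and its long-run expected cost per unit time must be at most $C>0$. Let $\mathrm{OPT}^C$ be the supremum of the values of such policies. The static counterpart is the problem FDLS of [7]:
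$$\mathrm{STAT}^C=\max\Big\{\sum_Q w_Qy_Q:\ x\text{ feasible},\ \ 0\le y_Q\le \frac{x^Q}{(|Q|-1)!},\ \ \sum_Q\gamma_Qy_Q\le C\Big\}.$$

Our lower bounds on $\Gamma_d$ carry over by taking $C$ too large to matter. The upper bounds carry over by a standard Lagrangian argument.

**Theorem 7.** *For every workload with query lengths at most $d$ and rates at least $\lambda$,*
$$\mathrm{OPT}^C\le\big(1+\Gamma_d(M,\lambda)\big)\,\mathrm{STAT}^C .$$

*Proof.* For $\theta\ge0$, let $\mathrm{STAT}_\theta$ and $\mathrm{OPT}_\theta$ be the memory-bound optima for the weights $\max\{w_Q-\theta\gamma_Q,0\}$. The function $\mathrm{STAT}_\theta$ is continuous, positive at $0$ and eventually zero. So we can choose $\theta$ with $\mathrm{STAT}_\theta=\theta C$. Then
$$\mathrm{OPT}^C\le\theta C+\mathrm{OPT}_\theta\le(1+\Gamma_d)\,\theta C .$$

Let $x$ attain $\mathrm{STAT}_\theta$. Put $y_Q=x^Q/(|Q|-1)!$ if $w_Q>\theta\gamma_Q$, and $y_Q=0$ otherwise. If $y$ costs at most $C$, it is a solution with utility at least $\mathrm{STAT}_\theta=\theta C$. Otherwise scale $y$ down to cost exactly $C$. Each unit of CPU then earns at least $\theta$. In both cases $\mathrm{STAT}^C\ge\theta C$. ∎

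## 8 Conclusions and future work

For Poisson streams and fixed query length, static shedding loses a factor $\Theta(\varphi^{d-1})$ in the worst case. With many more than $\log M$ arrivals per type and window, the loss is a constant and a periodic schedule recovers it. With far fewer, the loss is unbounded, and recovering it can require looking at the state.

We have not determined the exact constant when $\lambda=\Omega(\log M)$. In the dense case our bounds differ by a factor of $e$, apart from the setting of Theorem 6. Unequal windows and event sizes, early eviction, correlated arrivals and other join semantics are outside our results. It would also be useful to compute near-optimal policies for sparse streams.

## A Proof of Proposition 1

Let $\epsilon=M^{-1/3}$ and sample events at rates $(1-\epsilon)x(t)$. Admit a sampled event at time $t$ if fewer than $M$ events were sampled in $[t-1,t)$. Applying this rule to the last admitted event of any closed unit interval shows that the interval contains at most $M$ admitted events.

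The sampled events form a Poisson process. Insert the at most $d$ events of a potential match into it. An inserted event is refused only if at least $M-d+1$ points of the original process lie in its preceding window. Their number is Poisson with mean at most $(1-\epsilon)M$. By Chebyshev's inequality, refusal has probability at most $M/(\epsilon M-d)^2=O(M^{-1/3})$.

By a union bound and the Mecke formula, the policy has value at least $(1-\epsilon)^d(1-O(M^{-1/3}))V$. Finally, $\mathrm{STAT}\le\mathrm{SCH}$ because a feasible vector is a constant schedule. ∎

## B Proof of Lemma 1

At most $2M$ events are admitted in $[\ell-1,\ell+1]$. Let the $i$th of them, if it exists, have time $T_i$ and type $j_i$. Let $Y_i$ count all arrivals of type $j_i$ in $(T_i,T_i+1]$. Since $T_i$ is a stopping time, $Y_i$ is Poisson with mean $\lambda_{j_i}$ given the history up to and including $T_i$. Put $X=\max_iY_i/\lambda_{j_i}$, with $X=0$ if nothing is admitted.

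Let $t\in I$ and $s_j(t)>0$. The oldest event counted by $s_j(t)$ is the $i$th admitted event for some $i$, and all the others are counted by $Y_i$. So $s_j(t)\le1+Y_i$, and
$$\Phi_I\le1/\lambda+\max\{\varphi,X\}.$$

For $v\ge1$ we have $h(v\varphi)\ge v\,h(\varphi)$. The Chernoff bound and a union bound give
$$\Pr[X\ge v\varphi]\le2M\,e^{-\lambda v h(\varphi)}=2M^{1-v}.$$
Therefore
$$\mathbb E\max\{1,X/\varphi\}^p\le1+\int_1^\infty2p\,v^{p-1}M^{1-v}\,dv=1+o(1).$$
Since $\varphi\lambda\to\infty$, we have $1/\lambda=o(\varphi)$. Minkowski's inequality completes the proof. ∎

## C Proof of Proposition 3

Fix $\epsilon\in(0,1/4)$ and let $N=\lfloor\epsilon M/(2\lambda)\rfloor=\Omega(M/\log M)$.

**The workload.** There are types $A_{i,a}$ of rate $\lambda$ for $i\in[k]$ and $a\in[N]$. There are types $B_{\mathbf a}$ of rate $M^2$ for $\mathbf a\in[N]^k$. For each $\mathbf a$ there is a unit-weight query
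$$\mathrm{SEQ}(A_{1,a_1},\dots,A_{k,a_k},B_{\mathbf a}).$$
Under any schedule, a kept $B$-event completes at most $\lambda^k/k!$ matches in expectation, by the Mecke formula. Hence $\mathrm{SCH}\le M\lambda^k/k!$.

**The policy.** Time is divided into rounds of length $1+\epsilon$. A round consists of the following open intervals, in order.

1. An idle period of length $\epsilon$.
2. Phases $1,\dots,k$, each of length $(1-\epsilon)/k$. In phase $i$ the policy admits all events of types $A_{i,1},\dots,A_{i,N}$, subject to a cap of $\lfloor\epsilon M\rfloor$ $A$-events per round. Let $A_{i,a_i}$ be a most frequently admitted type in phase $i$.
3. A burst of length $\epsilon$, in which the policy admits up to $\lfloor(1-2\epsilon)M\rfloor$ events of type $B_{(a_1,\dots,a_k)}$.

A closed unit interval meets at most two rounds and at most one burst, so the memory constraint holds. The phases and the burst of a round lie within one window.

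**The analysis.** The number of arrivals of $A_{i,a}$ in phase $i$ is Poisson with mean $\mu=(1-\epsilon)\lambda/k$. The sum of these numbers has mean $kN\mu\le\epsilon M/2$. So with probability $1-o(1)$ the cap is not reached. Also with probability $1-o(1)$, the burst fills its quota.

Let $m=\lfloor\varphi_k\mu\rfloor$. Since $\lambda=O(\log M)$, the number $\varphi_k$ is bounded away from $1$. Since also $\varphi_k\mu\to\infty$, we have $m\sim\varphi_k\mu$, and $m\ge\mu$ for large $M$. Moreover $\mu h(\varphi_k)=(1-\epsilon)\ln M$, and $h(\varphi_k)/\varphi_k$ is bounded away from $0$, so $m=O(\log M)$.

Using $m!\le e\sqrt m\,(m/e)^m$, a given type has exactly $m$ arrivals in its phase with probability
$$\frac{e^{-\mu}\mu^m}{m!}\ge\frac{e^{-\mu h(m/\mu)}}{e\sqrt m}\ge\frac{M^{-(1-\epsilon)}}{e\sqrt m}.$$
This probability times $N$ tends to infinity. By independence, with probability $1-o(1)$ every phase has a type with at least $m$ arrivals.

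A round therefore earns at least $(1-o(1))\,m^k(1-2\epsilon)M$ in expectation, and
$$\frac{\mathrm{OPT}}{\mathrm{SCH}}\ge(1-o(1))\,\frac{(1-2\epsilon)(1-\epsilon)^k}{1+\epsilon}\;k!\,(\varphi_k/k)^k .$$
Since $\epsilon$ is arbitrary, the proposition follows. ∎

## D Proof of Theorem 3

Here $\varphi\to\infty$. By Section 3.3, it suffices to show that both quantities are $(1+o(1))(d-1)!\,\varphi^{d-1}$.

**Lower bound.** We have $h(\varphi_k)=k\,h(\varphi)$ and $h(u)\sim u\ln u$, so $\varphi_k\sim k\varphi$. Proposition 3 with $k=d-1$ gives
$$\Gamma_d\ge\Delta_d\ge(1-o(1))(d-1)!\,\varphi^{d-1}.$$

**Upper bound.** We use the notation of Section 5.1. Put $\sigma_j=\sup_{t\in I}s_j(t)$ and $Z=\int_Iz(t)\,dt$. Then $\sigma\le\Phi_I\Lambda$, $|\sigma|\le2M$ and $Z\le\Lambda$. The vector $x=\max\{\sigma/\Phi_I,Z\}$ therefore satisfies $x\le\Lambda$ and $|x|\le2M/\varphi+|Z|$. Let $D=\max\{1,|Z|/M\}$. By (1) and (2),
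$$\int_IR(t)\,dt\le\sum_Qw_Q\,\sigma^{Q^-}Z_{\mathrm{last}(Q)}\le(d-1)!\,\Phi_I^{d-1}\,(D+2/\varphi)^d\,\mathrm{STAT}. \tag{3}$$

It remains to control $D$. Let $N_I\le M$ be the number of admissions in $I$. The exponential martingale of a counting process with bounded intensity [2] gives, for $\theta\ge0$,
$$\mathbb E\exp\big(-\theta N_I+(1-e^{-\theta})|Z|\big)=1 .$$
Hence $\mathbb E\exp((1-e^{-\theta})|Z|)\le e^{\theta M}$. For $v>1$, Markov's inequality with $\theta=\ln v$ yields
$$\Pr[D\ge v]\le e^{-M(v-1-\ln v)}.$$
By dominated convergence, $\mathbb E\,D^p\le1+o(1)$ for every fixed $p$.

Now take expectations in (3) and apply the Cauchy–Schwarz inequality, Lemma 1 and $2/\varphi=o(1)$. The expected utility in $I$ is at most $(1+o(1))(d-1)!\,\varphi^{d-1}\,\mathrm{STAT}$. ∎

## E Proofs of Lemma 2 and Theorem 4

### Proof of Lemma 2

Let a match occupy cells $b_1\le\dots\le b_k$. By condition 1, $b_k\le b_1+n$. The matches with $b_1<\dots<b_k<b_1+n$ have total weight at most $W(c)$. Every other match falls, for some $b\in[nH]$, into one of $d$ classes:

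* for $i=1,\dots,d-1$, the class in which events $i$ and $i+1$ both lie in cell $b$;
* the class in which the first event lies in cell $b$ and the last in cell $b+n$.

Fix $b$ and a class. Its two distinguished events lie in cells $b$ and $b^*$, where $b^*\in\{b,b+n\}$. All other events of such a match are counted by $v=\sum_{b'=b-n}^{b+n}c_{b'}$. The vector
$$x=\tfrac13\big(v/6+c_b/\rho+c_{b^*}/\rho\big)$$
is feasible by convexity. It satisfies $v\le18x$ and $c_b,c_{b^*}\le3\rho x$. By (1), the class has weight at most
$$\sum_{Q:\,|Q|\ge2}w_Q\,(3\rho)^2\,18^{|Q|-2}\,x^Q\le(d-1)!\,18^d\rho^2\,\mathrm{STAT}.$$
Summing over the $dnH$ choices proves the lemma. ∎

### Proof of Theorem 4

Suppose first that $\lambda=O(\log M)$ along a subsequence. There $\varphi$ is bounded away from $1$, and Proposition 3 with $k=1$ gives $\Delta_d\ge(1-o(1))\varphi$. So $\Delta_d\not\to1$.

Now let $\lambda/\log M\to\infty$. Then $\varphi\to1$, and the bounds on $\Gamma_d$ follow from Theorem 1 and Proposition 2. Proposition 1 gives $\Delta_d\ge1-o(1)$. It remains to prove $\mathrm{OPT}\le(1+o(1))\,\mathrm{SCH}$.

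Fix $\eta\in(0,1/4)$ and put
$$n=\lceil\eta^{-3}\rceil,\qquad\delta=\frac1{(1-\eta)n},\qquad\rho=\frac2{\eta n}.$$
Choose a policy and an integer $H\ge1/\eta$ with $\mathbb E\,U(H)\ge(1-\eta)H\cdot\mathrm{OPT}$.

**Step 1: choosing a run.** Call a type-$j$ event admitted at time $t$ *crowded* if more than $(1+\eta)\lambda_j\delta$ events of type $j$ arrive in $[t,t+\delta]$. For large $M$ we have $\eta\lambda\delta/2\ge1$. Given the history up to its admission, an event is then crowded with probability at most
$$\exp\big(-\lambda\delta\,h(1+\eta/2)\big)=M^{-\omega(1)}.$$

The matches that end in $(\ell,\ell+1]$ use only the at most $2M$ events admitted in $[\ell-1,\ell+1]$. The count vector of these events, divided by $2M$, is feasible because $\lambda\ge1$. By (1) and (2), these matches weigh at most $(d-1)!\,(2M)^d\,\mathrm{STAT}$. The probability that any of the events is crowded is $M^{-\omega(1)}$. So deleting all crowded events loses only $o(1)\,\mathrm{STAT}$ per unit time in expectation.

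We can therefore fix a run in which the uncrowded events admitted by time $H$ have match weight at least
$$H\big((1-\eta)\,\mathrm{OPT}-o(1)\,\mathrm{STAT}\big).$$
Let $t_1<t_2<\cdots$ be their times. There are at most $MH$ of them.

**Step 2: changing the clock.** Put $\tau_i=(1-\eta)t_i+\eta i/M\in(0,H]$. This clock has three properties.

(a) If $i<i'$ belong to one match, then $t_{i'}-t_i\le1$. The memory constraint gives $i'-i<M$, so $\tau_{i'}-\tau_i<1$.

(b) The memory constraint gives $t_{i+M}-t_i>1$, so $\tau_{i+M}-\tau_i>1$. Hence any $n$ consecutive cells hold at most $M$ events.

(c) Within one cell, indices differ by less than $M/(\eta n)$, so $|c_b|\le\rho M$ for large $M$. Real times within a cell differ by less than $\delta$. The first event of each type in the cell is uncrowded, so $c_b\le(1+\eta)\delta\Lambda\le(2/n)\Lambda$.

Property (a) is condition 1 of Lemma 2, and (c) gives condition 2. By (b) and (c), the sum of $2n+1$ consecutive vectors $c_b$ is at most $6\Lambda$ and has total at most $3M$, which gives condition 3. Since $\rho^2n\le4\eta$, the lemma yields
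$$W(c)\ge H\big((1-\eta)\,\mathrm{OPT}-(4\,d!\,18^d\eta+o(1))\,\mathrm{STAT}\big). \tag{4}$$

**Step 3: replaying the run.** Define a schedule of period $H+1$. It samples at rate $(1-2\eta)\,n\,c_b$ during cell $b$ and is idle during $(H,H+1]$. By (c), its rates are at most
$$\frac{(1-2\eta)(1+\eta)}{1-\eta}\,\Lambda\le\Lambda .$$
A unit interval meets at most $n+1$ cells. By (b) and (c), its expected load is at most $(1-2\eta)(1+\rho)M\le M$. The schedule is therefore valid, and
$$\mathrm{SCH}\ge(1-2\eta)^d\,\frac{W(c)}{H+1}.$$

Combining this with (4), $H\ge1/\eta$ and $\mathrm{STAT}\le\mathrm{SCH}$ gives $\mathrm{OPT}\le(1+O_d(\eta)+o(1))\,\mathrm{SCH}$. Since $\eta$ is arbitrary, the theorem follows. ∎

## F Proof of Theorem 5

Since all rates are at least $M$, a nonnegative vector $x$ is feasible exactly when $|x|\le M$. Let $2\le n\le M$, and let $\mathbf e_j$ denote the unit vector of type $j$.

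**The algorithm.** For a word $u$ over $\Sigma$, put $c_b=(M/n)\,\mathbf e_{u_b}$. The sum of the terms of $W(c)$ whose last cell is $b$ depends only on $u_{b-n+1},\dots,u_b$. Use this sum as the weight of the corresponding edge in the de Bruijn graph with vertex set $\Sigma^{n-1}$ and edge set $\Sigma^n$.

Karp's algorithm [9] finds a cycle of maximum mean weight $G$ in time polynomial in the size of the graph. The cycle spells out a rotation of value at least $nG$.

**The analysis.** Take any sequence of events in $(0,H]$ with at most $M$ events in each closed unit interval. Give the $i$th event the clock value $\tau_i=i/M$. Indices within a match differ by less than $M$. Each cell holds at most $M/n+1\le2M/n$ events, and $2n+1$ consecutive cells hold at most $3M$. Lemma 2 with $\rho=2/n$ bounds the match weight by
$$W(c)+\frac{4\,d!\,18^d}{n}\,H\cdot\mathrm{STAT}.$$

The function $W$ is affine and nondecreasing in each vector $c_b$ separately. So we can replace these vectors one at a time by vectors $(M/n+1)\,\mathbf e_{u_b}$ without decreasing $W$. Read cyclically, the resulting word $u$ is a closed walk of length $nH$ in the de Bruijn graph. All terms are nonnegative, so $W(c)\le(1+n/M)^d\,nHG$.

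This holds for every run of every policy. Therefore
$$\mathrm{OPT}\le(1+n/M)^d\,nG+\frac{4\,d!\,18^d}{n}\,\mathrm{STAT}.$$
For large $M$, Proposition 1 gives $\mathrm{STAT}\le2\,\mathrm{OPT}$. Taking $n=\lceil16\,d!\,18^d/\epsilon\rceil$ yields $nG\ge(1-\epsilon/2-o(1))\,\mathrm{OPT}$. Applying Proposition 1 to the rotation completes the proof. ∎

## G Proof of Theorem 6

**Lower bound.** Let $\theta=4.4934\ldots<2\pi$ minimize $\sin\theta/\theta$. Take $\Sigma=\mathbb Z_N$ with all rates equal to $\lambda$, and give type $a$ the angle $\omega_a=4\pi a/N$. Let $n=\lfloor\theta N/(4\pi)\rfloor<N/2$. For each $a$ and each $0<b<n$, include the query $\mathrm{SEQ}(a,a+b)$ with weight $1-\cos(4\pi b/N)$.

Each unordered pair of types forms at most one query. So for feasible $x$,
$$F(x)\le\frac12\sum_{a,a'}\big(1-\cos(\omega_a-\omega_{a'})\big)x_ax_{a'}=\frac12\Big(|x|^2-\Big|\sum_ax_ae^{\mathrm i\omega_a}\Big|^2\Big)\le\frac{M^2}2 .$$

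The rotation through $0,1,\dots,N-1$ with slots of length $1/n$ has value at least
$$\frac{M^2}{n}\sum_{b=1}^{n-1}\Big(1-\cos\frac{4\pi b}N\Big).$$
As $N\to\infty$, this tends to $M^2(1-\sin\theta/\theta)$. Proposition 1 now gives the lower bound.

**Upper bound.** Let $f$ be admissible in the definition of $\kappa$. Put $A=(\int f)^2$, which is at least $1$, and $g=f/\int f$. Then
$$k_g(t):=\int g(u)g(u+t)\,du\ge1/A\qquad\text{for }t\in[0,1].$$

Consider the events admitted by time $H$ in any run of any policy. Let their types be $j_1,\dots,j_m$, where $m\le MH$. Define $y(v)=\mathbf e_{j_i}$ on $J_i=((i-1)/M,\,i/M]$, and $y(v)=0$ elsewhere. Put
$$x(u)=M\int y(v)\,g(v-u)\,dv .$$

We have $|x(u)|\le M$ and $\int|x(u)|\,du=m$. Since $\lambda\ge M$, any nonzero $x(u)$ remains feasible when scaled up to total $M$. Every monomial of $F$ has degree at least one, so $F(x(u))\le(|x(u)|/M)\,\mathrm{STAT}$. Hence
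$$\int F(x(u))\,du\le H\cdot\mathrm{STAT}. \tag{5}$$

Write $F(x)=L(x)+B(x,x)$, where $L$ is linear and $B(x,x')=\sum_{Q=\mathrm{SEQ}(a,b)}w_Q\,x_ax'_b$. The integral $\int L(x(u))\,du$ equals the weight of the matches of length one. For the quadratic part,
$$\int B(x(u),x(u))\,du=M^2\iint B(y(v),y(v'))\,k_g(v'-v)\,dv\,dv'.$$

If events $i<i'$ form a match, then $i'-i\le M-1$. So $0<v'-v<1$ on $J_i\times J_{i'}$, a square of area $1/M^2$. This square contributes at least $B(\mathbf e_{j_i},\mathbf e_{j_{i'}})/A$ to the right-hand side.

The left side of (5) is therefore at least $U(H)/A$. It follows that $\mathrm{OPT}\le A\cdot\mathrm{STAT}$, and taking the infimum over $f$ gives $\Gamma_2(M,\lambda)\le\kappa$. ∎
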